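# Sharp moment conditions for a stochastic semisupervised clustering algorithm

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider paired data $(x,c)$, where $x\in\mathbb R^n$ has a density, $n\ge2$, and the class $c$ takes each of the values $c_1,\dots,c_{N_c}$ with positive probability. Semisupervised clustering (Sinkkonen and Kaski, 2002) fits $N$ soft clusters to such data by minimizing

$$C(\theta)=E\sum_j y_j(x)\,D\big(P(\cdot\mid x),\psi_j\big),\qquad y_j(x)=\frac{e^{x^T\theta_j}}{\sum_l e^{x^T\theta_l}},\qquad \psi_{ji}=\frac{e^{\gamma_{ji}}}{\sum_k e^{\gamma_{jk}}}.$$

Here $D$ is the Kullback–Leibler divergence and the centroids $\theta_j$ are unit vectors. The vector $\theta$ collects the centroids and the prototype parameters $\gamma=(\gamma_j)$. The cost is extended off the spheres so that it does not depend on the lengths of the centroids.

Step $t$ of the algorithm takes a fresh sample $(x,c_i)$ and draws two indices $j,l$ independently from the distribution $y(x)$. It then sets

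$$\theta_l\leftarrow R\Big(\theta_l,\ \alpha(t)\log\frac{\psi_{li}}{\psi_{ji}}\,x\Big),\qquad \gamma_l\leftarrow\gamma_l-\alpha(t)(\psi_l-e_i),\tag{1}$$

where $R(v,z)=(v+P_vz)/\|v+P_vz\|$ and $P_v=I-vv^T$. Thus $\Delta\theta(t)=\theta(t+1)-\theta(t)=-\alpha(t)h(t)+g(t)$, where $g$ is the normalization term. If $E\|x\|<\infty$, then $C$ is continuously differentiable and $h$ has conditional mean $\nabla C$. The coefficients $\alpha(t)$ will always be deterministic and positive, with $\sum_t\alpha(t)=\infty$.

The convergence theorem of Kaski (2000) says that if $\sum_t\alpha^2(t)<\infty$, then with probability one

$$C(\theta(t))\ \text{converges}\quad\text{and}\quad\nabla C(\theta(t))\to0.\tag{2}$$

No condition on the tails of $x$ is stated there. The proof treats $h$ as bounded, which is appropriate for normalized data. This paper determines how many moments of $x$ are needed.

Stochastic approximation with infinite variance goes back to Krasulina (1969). The closest result known to me is that of Dereich and Kassing (2021). They obtain (2) for bounded stochastic gradient sequences when the noise has a moment of order $p\in(1,2]$, the gradient is $(p-1)$-Hölder, and $\sum_t\alpha^p(t)<\infty$. For independent additive noise the Borel–Cantelli lemma shows that this exponent cannot be increased. For (1) with nonincreasing coefficients, it turns out to be replaced by

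$$q(p)=p+\frac{p}{p+2}.$$

To state the results, call a run of consecutive steps a *window* if its coefficients sum to at most one. Call $\xi(t)=\Delta\theta(t)+\alpha(t)\nabla C(\theta(t))$ the *error* of step $t$. The iterates follow the gradient flow, in the sense of Kushner and Clark (1978), if

$$\sup\Big\{\Big\|\sum_{s\in I}\xi(s)\Big\|:\ I\text{ is a window starting at }t\Big\}\to0.\tag{3}$$

The following statements hold for every $1<p<2$.

**(A)** *Suppose that $E\|x\|^p<\infty$, that the coefficients are nonincreasing, and that $\sum_t\alpha^{q(p)}(t)<\infty$. Then, from any initial value and with probability one, the parameters are bounded and (3) holds. If the set of critical values of $C$ contains no interval, (2) holds with probability one as well. This proviso is automatically satisfied when $n=N=2$.*

**(B)** *For every $\eta>0$ there exist*

- *data with $n=N=N_c=2$, linearly separable classes and $E\|x\|^p<\infty$, and*
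- *nonincreasing coefficients with $\sum_t\alpha^q(t)<\infty$ for all $q>q(p)$,*

*with the following property. From every initial value in a neighbourhood of a global minimum, with probability at least $1-\eta$, (3) fails, the cost has no limit, and the gradient does not tend to zero.*

**(C)** *Without monotonicity the exponent is $p$. If $E\|x\|^p<\infty$ and $\sum_t\alpha^p(t)<\infty$, then (2) and (3) hold with probability one; here $p=2$ is also allowed. Statement (B) holds with $p$ in place of $q(p)$ for suitable nonmonotone coefficients.*

The equation $q(p)=2$ reads $p^2+p=4$. Hence a moment of order $p$ guarantees (3) for all nonincreasing square-summable coefficients if and only if

$$p\ \ge\ \frac{\sqrt{17}-1}{2}=1.5615\ldots$$

The same number is the exact threshold for (2) with two clusters in the plane, and over all problems satisfying the proviso in (A). For arbitrary square-summable coefficients the threshold is $2$.

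The proviso is the customary one of the ODE method (Benaïm, 1999). Whether it can be dropped for larger $n$ or $N$ is not settled here. The coefficients in (B) are piecewise constant, and no sharpness is claimed for pure power laws. The positive half of (C) is the known argument, included for completeness.

The reason for the gain is that a huge sample is likely to move a centroid only if it lies very close to a cluster boundary, and the random draw of $j$ keeps the boundary shaking. The reason for the limit is that moderately large samples can be arranged to undo part of the shaking. Sections 2–6 prove the positive statements, and Sections 7–9 construct the examples.

Below, $\sigma(z)=1/(1+e^{-z})$, $E_t$ is expectation given the past, and $K$ is a positive constant whose value may change. Two inequalities for real martingale differences $d_s$ will be used. For $1\le p\le2$, $E|\sum d_s|^p\le2\sum E|d_s|^p$ (von Bahr and Esseen, 1965). If $|d_s|\le b$ and the conditional variances sum to at most $v$, then (Freedman, 1975)

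$$P\{\text{some partial sum}\ge z\}\le\min\Big\{e^{-z^2/(2v+2bz)},\ \Big(\frac{ev}{bz}\Big)^{z/b}\Big\}.\tag{4}$$

## 2 The prototypes stay in a compact set

Only $\sum_t\alpha^3(t)<\infty$ is needed here. The sum of the components of $\gamma_l$ is conserved and has no effect on the algorithm, so it is taken to be zero throughout the paper.

Since $y_l\ge e^{-2\|x\|}/N$, the numbers $Y_{li}=E\{y_l(x);\,c=c_i\}$ exceed some $\epsilon>0$ for all centroids. Moreover, $\gamma_l^T\psi_l\ge\max_i\gamma_{li}-\log N_c$. Hence

$$-\frac{\gamma_l^TE_t\Delta\gamma_l}{\alpha}=\sum_iY_{li}(\gamma_l^T\psi_l-\gamma_{li})\ge\epsilon\big(\max_i\gamma_{li}-\min_i\gamma_{li}\big)-\log N_c\ge\frac{\|\gamma_l\|}{K}$$

outside some ball of radius $r$. For $v=(\|\gamma_l\|-r)_+$, Taylor's formula gives

$$E_t\Delta(v^3)\le-\alpha v^2/K+K\alpha^2(v+\alpha)\le K'\alpha^3.$$

Thus $v^3(t)+K'\sum_{s\ge t}\alpha^3(s)$ is a nonnegative supermartingale, and $\gamma$ is bounded with probability one.

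## 3 Monotone functions of weakly dependent bits change little per bit

Let $\omega\in\{0,1\}^k$ have probabilities proportional to $e^{W(\omega)}$. Denote by $D_aG$ the value of $G$ at $\omega_a=1$ minus its value at $\omega_a=0$. Assume that $|D_aW|\le A$, and that $|D_aD_bW|\le J$ for $a\ne b$. Let $F$ take values in $[0,1]$, and assume that each $D_aF$ has constant sign. Then

$$\frac1k\sum_aE|D_aF|\le2e^A\sqrt{\frac1k+J}.\tag{5}$$

For independent bits this is the familiar bound on the influences of a monotone function, a relative of the Littlewood–Offord lemma of Erdős (1945). The variance computation below is of the kind used by Chatterjee (2007).

Relabel the values of the bits so that every $D_aF\ge0$. The conditional probability of $\omega_a=1$ given the other bits is $\pi_a=\sigma(D_aW)$. For every function $G$,

$$E\{(\omega_a-\pi_a)G\}=E\{\pi_a(1-\pi_a)D_aG\}.$$

Put $V=\sum_a(\omega_a-\pi_a)$. Since $D_aV=1-\sum_{b\ne a}D_a\pi_b\le1+kJ$, the choice $G=V$ gives $EV^2\le k(1+kJ)/4$. The choice $G=F$ gives

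$$\tfrac14e^{-A}\sum_aED_aF\le E\{VF\}\le(EV^2)^{1/2},$$

which proves (5).

## 4 Long steps occur only finitely often

Assume the hypotheses of (A), and fix $M,\delta>0$. Constants in this section may depend on them. Call step $t$ *long* if $\|\gamma(t)\|\le M$ and the centroid part of $\alpha(t)h(t)$ has norm greater than $\delta$.

Let $\alpha$ be small and put $m_0=\lceil\alpha^{-2p/(p+2)}\rceil$. Suppose that $\alpha(s)\in[\alpha,2\alpha]$ for $t-m_0\le s\le t$. The main task is to show that

$$P\{\text{step }t\text{ is long}\}\le K\alpha^{q(p)}.\tag{6}$$

The proof uses only the randomness of a short preceding interval, an idea that Fournier and Printems (2010) applied to diffusions with rough coefficients.

**Reduction.** Fix an index $l$ and the value $x$ of the sample at time $t$, which is independent of the past. Write

$$X=\alpha\|x\|,\qquad u=\max_{j,i}\Big|\log\frac{\psi_{li}}{\psi_{ji}}\Big|,\qquad Z=\alpha u\|P_{\theta_l}x\|,\qquad F=y_l(x;\theta(t)).$$

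A long move of $\theta_l$ requires the event $\mathcal A=\{\|\gamma(t)\|\le M,\ Z(t)>\delta/2\}$. This event is empty unless $X\ge X_0$, for a constant $X_0>0$. The move also requires that $l$ and some $j\ne l$ be drawn, which has conditional probability $F(1-F)$. Since $E\{X;\,X\ge X_0\}\le K\alpha^p$, it suffices to prove that

$$E\{F(1-F);\,\mathcal A\}\le KX\alpha^{p/(p+2)}\qquad(X\ge X_0).\tag{7}$$

This is trivial if $m_0X_0^2/X^2\le1$. Otherwise put $m=\lceil m_0X_0^2/X^2\rceil\le m_0$ and $t_0=t-m$. Denote the sample at step $s$ by $x_s$ and the two draws by $j_s,l_s$. Sums and products over $s$ will run over $t_0\le s<t$.

For a small constant $\zeta$, to be fixed below, let

$$\mathcal G=\Big\{\alpha\sum_s(1+\|x_s\|)\le\zeta/X\Big\}.$$

The mean of the left side is $o(1/X)$, because $\alpha m_0\to0$. The von Bahr–Esseen inequality therefore gives

$$P(\mathcal G^c)\le Km(\alpha X/\zeta)^p\le K\zeta^{-p}\alpha^{p^2/(p+2)}.\tag{8}$$

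On $\mathcal G\cap\mathcal A$ the parameters move by at most $K\zeta/X$ between $t_0$ and $t$. In this range $Z$ is a $KX$-Lipschitz function of them. For small $\zeta$, the event $\mathcal G\cap\mathcal A$ thus implies

$$\mathcal A_0=\{\|\gamma(t_0)\|\le M+1,\ Z(t_0)\ge\delta/4\}.$$

Condition on the past at $t_0$, and assume $\mathcal A_0$. With $u_0=u(t_0)$ and $P_0=P_{\theta_l(t_0)}$,

$$u_0\ge\frac1{KX},\qquad\|P_0x\|\ge\frac1{K\alpha}.\tag{9}$$

**The bits.** Let $(j^*,i^*)$ attain the maximum $u_0$, and put $v=P_0x/\|P_0x\|$. Call step $s$ *free* if its class is $c_{i^*}$ and

$$\|x_s\|\le r,\qquad|v^Tx_s|\ge1/r,\qquad l_s=l,\qquad j_s\in\{l,j^*\}.$$

Each class has a density. The constant $r$ can therefore be chosen so that every step is free with conditional probability at least $1/K$, uniformly in $v$. By Chebyshev's inequality, the number $k$ of free steps is at least $m/K$, except with probability $K/m$.

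Condition further on all samples and classes, all $l_s$, the set of free steps, and the $j_s$ at the other steps. Assume that $\mathcal G$ holds and that $k\ge m/K$. What remains random is one bit $\omega_a=1\{j_a=j^*\}$ for each free step $a$.

By (1), these bits affect neither $\gamma$ nor any centroid other than $\theta_l$. Their conditional probabilities are proportional to

$$e^{W(\omega)}=\prod_s y_{l_s}(x_s;\theta(s))\,y_{j_s}(x_s;\theta(s)).$$

**The effect of a bit.** The centroid evolves by $\theta_l(s+1)=R(\theta_l(s),z_s)$, where $\sum_s\|z_s\|\le K\zeta/X$. At a free step $z_a=\omega_a\beta_ax_a$, with $\beta_a$ independent of $\omega$. By (9), $\alpha u_0/2\le|\beta_a|\le K\alpha$ when $\zeta$ is small.

The map $R$ is smooth and $R(\cdot,0)$ is the identity. Hence any composition of these update maps differs from the identity by $O(\zeta/X)$, together with its first two derivatives. Let the bits range over $[0,1]$. The chain rule gives, for $s>a$ and $b\neq a$,

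$$\partial_a\theta_l(s)=\beta_a\big(P_0x_a+O(\zeta/X)\big),\qquad\partial_a\partial_b\theta_l(s)=O(\alpha^2),\tag{10}$$

and the same holds at $s=t$. In particular,

$$\partial_a\,x^T\theta_l(t)=\beta_a\big(\|P_0x\|\,v^Tx_a+O(\zeta/\alpha)\big).$$

By (9), $\zeta$ can be fixed so small that this derivative has constant sign and modulus at least $Z(t_0)/K\ge1/K'$. Now $F=\sigma(x^T\theta_l(t)-\text{const})$, and $\sigma'(z+z')\ge e^{-|z'|}\sigma'(z)$. Consequently $D_aF$ has constant sign, and

$$|D_aF|\ge F(1-F)/K.\tag{11}$$

**The dependence between the bits.** As a function of $\theta_l$, each $\log y_j(x_s)$ has first derivatives $O(1+\|x_s\|)$ and second derivatives $O((1+\|x_s\|)^2)$. At a free step $b$ there is also an explicit dependence on the bit, namely

$$\log y_{j_b}=\log y_l+\omega_b\,x_b^T(\theta_{j^*}(b)-\theta_l(b)).$$

Differentiating with (10) and integrating over the bits yields

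$$|D_aW|\le K,\qquad|D_aD_bW|\le K\alpha+K\alpha^2\sum_s(1+\|x_s\|)^2.$$

By (5) and (11), the conditional expectation of $F(1-F)$ is at most

$$K\Big[m^{-1/2}+\alpha^{1/2}+\alpha\Big(\sum_s(1+\|x_s\|)^2\Big)^{1/2}\Big].$$

The $\ell^2$ norm is bounded by the $\ell^p$ norm, so the last term has expectation at most $K\alpha m^{1/p}\le K\alpha^{p/(p+2)}$. Also $m^{-1/2}\le KX\alpha^{p/(p+2)}$. The term $\alpha^{1/2}$, the probability (8) and the exceptional probability $K/m$ obey the same bound. This proves (7), and hence (6).

**Summation.** Group the steps according to the dyadic interval that contains $\alpha(t)$. By monotonicity each group is a run of consecutive steps.

For the first $m_0$ steps of a group, use the bound $P\{\|x\|\ge X_0/\alpha\}\le K\alpha^p$. Together they contribute at most $K\alpha^{p^2/(p+2)}$, which is summable over the groups. For the other steps use (6).

The Borel–Cantelli lemma shows that only finitely many steps are long. As $M$ and $\delta$ were arbitrary, Section 2 gives

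$$\alpha(t)\|h(t)\|\to0\quad\text{with probability one.}\tag{12}$$

## 5 The iterates follow the gradient flow

The geometry of the normalization gives

$$\|\Delta\theta\|\le\alpha\|h\|,\qquad\|g\|\le\min\{\alpha\|h\|,\alpha^2\|h\|^2\}.\tag{13}$$

Fix $M$ and $\delta$. Let $\tilde\Delta(t)$ equal $\Delta\theta(t)$ if $\|\gamma(t)\|\le M$ and $\alpha(t)\|h(t)\|\le\delta$, and zero otherwise. When $\|\gamma(t)\|\le M$, the moment $E_t\|h\|^p$ is bounded, and so

$$\|E_t\tilde\Delta+\alpha\nabla C\|\le K\alpha^p,\qquad E_t\|\tilde\Delta\|^2\le K\alpha^p.$$

Over a window starting at $t$, both bounds sum to at most $K\alpha^{p-1}(t)$.

Apply the second bound in (4) to the coordinates of $\pm(\tilde\Delta-E_t\tilde\Delta)$, with $b=2\delta$ and $z=6\delta/(p-1)$. A partial sum over such a window reaches $z$ with probability at most $K\alpha^3(t)$, which is summable.

On the event $\sup_t\|\gamma(t)\|\le M$, (12) shows that eventually $\tilde\Delta=\Delta\theta$. The upper limit in (3) is therefore at most a fixed multiple of $\delta$. Letting $\delta\to0$ and $M\to\infty$ proves (3).

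## 6 The cost converges and its gradient vanishes

Let us first recall a deterministic argument. Suppose that the iterates lie in a compact set, and that all coefficients and all window sums of errors have size at most $\varepsilon$.

For each $\beta>0$ there is a $\tau\in(0,1/2)$ with the following property. If $\varepsilon\le\tau$, $\|\nabla C(\theta(t))\|\ge\beta$ and $A=\sum_{t\le s<t'}\alpha(s)\le2\tau$, then

$$C(\theta(t'))\le C(\theta(t))-\tfrac12\beta^2A+K\varepsilon.\tag{14}$$

Indeed, the iterates move by at most $KA+\varepsilon$, and by uniform continuity the gradient varies arbitrarily little over that distance when $\tau$ is small.

It follows that, for small $\varepsilon$, *the cost cannot rise across an interval $[v,v']$ that contains no critical value attained on the compact set.* To see this, let $\beta$ bound the gradient from below where $v\le C\le v'$. Apply (14) just after the last visit to $\{C\le v\}$ before the supposed crossing. The cost stays below $v+K\varepsilon$ and is below $v$ again once $A\ge\tau$, a contradiction.

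Under (3), $\varepsilon$ is eventually as small as desired. If the cost had different upper and lower limits, the proviso in (A) would supply such an interval between them. Hence the cost converges. Then (14) shows that $\|\nabla C\|\ge\beta$ holds only finitely often, and (2) follows.

**Two clusters in the plane.** At a critical point, $\psi_{li}=Y_{li}/\sum_kY_{lk}$. Substituting this into $C$ gives a function $\bar C$ of the two centroid angles, and every critical value of $C$ is a critical value of $\bar C$.

The function $\bar C$ depends smoothly on the quantities

$$Y_{1i}=E\{\sigma(x^Tw);\,c=c_i\},\qquad w=\theta_1-\theta_2.$$

Both $\log(1+e^z)$ and $\sigma(z)+\log(1+e^z)$ are convex and Lipschitz. Each $Y_{1i}$ is therefore a difference of convex functions of $w$. This property is preserved under composition with smooth maps (Hartman, 1959). The critical values of a difference of convex functions on $\mathbb R^2$ have measure zero (Pavlica and Zajíček, 2006). This completes the proof of (A).

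**The positive half of (C).** Stop the process when $\|\gamma\|$ exceeds $M$. Where the centroids have norm at least one, the sample cost $-\sum_jy_j\log\psi_{ji}$ has gradient $O(1+\|x\|)$ and Hessian $O((1+\|x\|)^2)$. Thus $\nabla C$ is $(p-1)$-Hölder along the segment from $\theta$ to $\theta-\alpha h$. Since $g$ does not change the cost,

$$E_t\Delta C\le-\alpha\|\nabla C\|^2+K\alpha^p,$$

and the cost converges by the supermartingale theorem.

The martingale $\sum\alpha(h-\nabla C)$ is bounded in $L^p$, and $\sum E\|g\|<\infty$ by (13). Hence (3) holds, and (14) gives $\nabla C\to0$. Finally let $M\to\infty$.

## 7 Symmetric data keep the iterates near the optimum

From now on $n=N=2$, the density of $x=(x_1,x_2)$ is even in each coordinate, and $c=\operatorname{sign}x_1$. Write

$$a_l=\tfrac12(\gamma_{l,+}-\gamma_{l,-}),\qquad u=a_1-a_2,\qquad w=\theta_1-\theta_2.$$

Up to a constant, the cost is $-uS(w)+\frac12(\log\cosh a_1+\log\cosh a_2)$, where

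$$S(w)=E\{c\,\sigma(x^Tw)\}=\frac12E\,\frac{\sinh(|x_1|w_1)}{\cosh(x_1w_1)+\cosh(x_2w_2)}.$$

Denote the partial derivatives of $S$ by $S_1$ and $S_2$. Then $S_1>0$, and $S_2$ has the sign of $-w_1w_2$.

At a critical point with $u>0$ one has $S>0$, and both centroids are parallel to $\nabla S$. This forces $w=(2,0)$. There is thus exactly one such point,

$$\theta_1=-\theta_2=(1,0),\qquad a_1=-a_2=a^*=\operatorname{artanh}\big(2S(2,0)\big).$$

It is the global minimum, unique up to exchanging the clusters. For a data law $\nu$ denote it by $\theta^*_\nu$, and the cost by $C_\nu$.

Introduce angles by $\theta_1=(\cos\phi_1,\sin\phi_1)$ and $\theta_2=-(\cos\phi_2,\sin\phi_2)$, and put $\phi_1=\phi+\chi$, $\phi_2=\phi-\chi$. Then $w=2\cos\chi\,(\cos\phi,\sin\phi)$, so $\phi$ is the tilt of the cluster boundary.

Say that a sample *fires* if $j\ne l$. This has probability $2\sigma'(x^Tw)$. In that case

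$$\Delta\phi_l=\arctan\big(\alpha\Lambda\,(x_2\cos\phi_l-x_1\sin\phi_l)\big),\qquad\Lambda=cu-\log\frac{\cosh a_1}{\cosh a_2}.\tag{15}$$

For data of bounded support, the symmetry gives

$$\begin{aligned}E_t\Delta\phi&=-\alpha u\cos\chi\,(S_1\sin\phi-S_2\cos\phi)+O(\alpha^3E\|x\|^3),\\ E_t\Delta\chi&=-\alpha u\sin\chi\,(S_1\cos\phi+S_2\sin\phi)+O(\alpha^3E\|x\|^3),\\ E_t\Delta a_1&=\tfrac\alpha4(2S-\tanh a_1),\qquad E_t\Delta a_2=\tfrac\alpha4(-2S-\tanh a_2).\end{aligned}\tag{16}$$

Let $\nu_0$ be uniform on the unit disc. Choose levels $v<v'$ slightly above $\min C_{\nu_0}$, and put

$$U_0=\{u>0,\ C_{\nu_0}<v\},\qquad U=\{u>0,\ C_{\nu_0}\le v'\}.$$

Take $v'$ so low that, on the compact set $U$, $|\phi_l|\le\pi/3$ and both $c\Lambda$ and $S_1\cos\phi+S_2\sin\phi$ are positive.

In the rest of the construction, errors are measured relative to $\nabla C_{\nu_0}$. By Section 6 there is an $\varepsilon_0>0$ such that *a sequence started in $U_0$ cannot leave $U$ while its coefficients and its window sums of errors have size at most $\varepsilon_0$.*

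Write $\|\nu\|_p=\int(1+\|x\|)^p\,d|\nu|$. Call a symmetric density *admissible* if $\|\nu-\nu_0\|_p<\varepsilon_1$. The constant $\varepsilon_1$ is chosen so small that, for all admissible $\nu$:

- $\theta_\nu^*\in U_0$, and the gradient flow of $C_\nu$ preserves $U$;
- $\|\nabla C_\nu-\nabla C_{\nu_0}\|\le\varepsilon_0/8$ on $U$;
- $S_1$ and $S_1\cos\phi+S_2\sin\phi$ have a fixed positive lower bound on $U$.

An *outlier* for the coefficient $\alpha$ is a sample from the uniform law on

$$\{|x_1|\le1,\ \delta\le\alpha|x_2|\le2\delta\}.$$

Fix $\delta$ so small that, on $U$ and for small $\alpha$, an outlier moves the parameters by at most $(p-1)\varepsilon_0/12$. By (15), an outlier that fires moves them by at least some fixed $\delta'>0$.

## 8 Large samples can hold the cluster boundary in place

Fix an admissible $\nu$ of bounded support, and let $a^*$ be its optimal prototype parameter. Constants may now depend on $\nu$, and $\alpha\to0$. Put

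$$\lambda=\log\frac1\alpha,\quad L=\frac{\alpha^{-2/(p+2)}}{\lambda^2},\quad H=\frac{\lambda^3}L,\quad B=\alpha L,\quad\mu=\frac{\alpha^p}\lambda,\quad T=\lceil\lambda^7\alpha^{-q(p)}\rceil.$$

Since $1<p<2$,

$$\alpha^{-1/2}\ll L\ll\alpha^{-2/3},\qquad\alpha\ll H\ll B\ll1,\qquad\alpha^{-1}\ll T\ll\alpha^{-3},\tag{17}$$

each with a power of $\alpha$ to spare.

A *guide* is a sample constructed as follows. Draw $b$ uniformly from $\mathcal B=[H,2H]\cup[B-H,B+H]$. Its target $b'$ is $-B$ on the first interval and $0$ on the second. Take the point

$$x=\frac{b-b'}{\alpha a^*}\,(\sin b,-\cos b).$$

Multiply it by an independent factor uniform on $[1,1+\alpha]$, and give its coordinates independent random signs. Guides have a symmetric density and norms of order $L$.

Let $\nu'$ be the mixture that gives weight $\mu$ to outliers, weight $\lambda^3B^2$ to guides, and the remaining weight to *ordinary* samples from $\nu$. Then

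$$\|\nu'-\nu\|_p\le K(\mu\alpha^{-p}+\lambda^3B^2L^p)\to0.\tag{18}$$

A *stage* consists of $T$ steps with coefficient $\alpha$ and data law $\nu'$. It is started in $U$ and stopped if it leaves $U$. Call it *successful* if

1. all its window sums of errors have norm at most $\varepsilon_0/2$, and
2. unless it is stopped, it passes within $1/\lambda$ of $\theta^*_\nu$ and some outlier fires.

It will be shown that the probability of success tends to one, uniformly in the starting point. All statements below are understood up to the stopping time. By (17), an event of probability $O(\alpha^3)$ may be excluded at every step simultaneously.

**The errors are small.** Samples other than outliers have norm at most $KL$, and their second moment is at most $K\lambda^3\alpha^2L^4$. By (4), the martingale part of their moves sums over every window to $O(\rho)$, where

$$\rho=\lambda^3\alpha^{3/2}L^2\to0.$$

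The mean of their moves is $-\alpha\nabla C_\nu+o(\alpha)$. A given window contains more than $3/(p-1)$ outliers with probability at most $(\mu/\alpha)^{3/(p-1)}\le\alpha^3$. The window sums of errors are therefore at most $\varepsilon_0/8+\varepsilon_0/4+o(1)$, which gives the first requirement.

For the second requirement, modify the algorithm so that outliers never move a centroid, although their firings are recorded. The two processes agree until the first such firing. The first two lines of (16) then hold with the outliers omitted from the expectations.

**The parameters settle.** Consider a recursion $z(t+1)=(1-\alpha k_t)z(t)+d_t$, with $k_t\ge1/K$ and $\alpha k_t\le1$. If the window sums of $d_t$ are at most $\varrho$ in modulus, summation by parts on successive windows gives

$$|z(t)|\le e^{-\alpha t/K}|z(0)|+K\varrho.$$

By (16) and the sign of $S_2$, this applies to $\phi$ and $\chi$ with $\varrho=K\rho$. Here $\alpha k_t\to0$, since $k_t$ is bounded by a constant times the second moment estimated above. After $\lambda^2/\alpha$ steps, therefore, $|\phi|+|\chi|\le K\rho$.

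The function $S$ of the law $\nu$ is smooth and has a critical point at $\phi=\chi=0$. The added weight is $O(\rho^2)$. Hence $2S=\tanh a^*+O(\rho^2)$ from then on. The martingale parts of $a_1$ and $a_2$ have window sums $O(\lambda\sqrt\alpha)$. The same recursion bound shows that after $2\lambda^2/\alpha$ steps

$$|\phi|+|\chi|\le K\rho,\qquad|a_1-a^*|+|a_2+a^*|\le K(\rho^2+\lambda\sqrt\alpha).\tag{19}$$

The probability that an outlier has appeared by that time is $O(\mu\lambda^2/\alpha)\to0$. Thus the original process also comes within $1/\lambda$ of $\theta^*_\nu$.

**The guides hit their targets.** Consider a guide with $x_1x_2<0$. The others act as its mirror image under $\phi\mapsto-\phi$. The quantity $|x^Tw|$ is of order $L|\phi-b|$, so firings with $|\phi-b|>\lambda^2/L$ may be excluded. Under (19), equation (15) shows that a firing changes $\phi$ by

$$(b'-b)\big(1+O(\rho^2+\lambda\sqrt\alpha)\big)=b'-b+o(1/L).$$

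The last equality holds because, by (17),

$$LB(\rho^2+\lambda\sqrt\alpha)=\lambda^6\alpha^4L^6+\lambda\alpha^{3/2}L^2\to0.$$

A guide therefore sends $\phi$ to within $2\lambda^2/L=o(H)$ of its target.

Moreover, whenever $|\phi|\in\mathcal B$, a guide fires with conditional probability at least

$$\frac{\lambda^3B^2}{KLH}=\frac{B^2}K.\tag{20}$$

**The boundary is trapped.** Define

$$\text{core}=\{|\phi|\le H\}\cup\{||\phi|-B|\le H/2\},\qquad\text{trap}=\{|\phi|\le2H\}\cup\{||\phi|-B|\le H\}.$$

Once (19) holds, every firing of a guide ends in the core. Ordinary moves of $\phi$ have size at most $K_1\alpha$. Their mean is $-\alpha k_t\phi+O(\alpha^3)$, where $1/K\le k_t\le K$. Outside the core it follows that

$$E_t\{|\phi(t+1)|;\ \text{no guide fires}\}\le(1-\alpha/K)|\phi(t)|.$$

The core is thus reached within a further $\lambda^2/\alpha$ steps, except with probability $O(e^{-\lambda^2/K}/H)$. Denote the time of this entrance by $\tau_0$.

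To get from the core out of the trap, $\phi$ must travel a distance of at least $H/2$ by ordinary moves, with $|\phi|\in\mathcal B$ and with no guide firing. Over at most $\lambda^2/B^2$ steps in the trap, the means of the ordinary moves sum to $O(\alpha B\lambda^2/B^2)=O(\lambda^2/L)$. By (4), their martingale part is also $O(\lambda^2/L)$. Both are $o(H)$, so the passage takes more than $\lambda^2/B^2$ steps.

By (20), so long a stay without a firing has probability at most $e^{-\lambda^2/K}$ and may be excluded. Hence $\phi$ remains in the trap.

**An outlier fires.** Let

$$G(\phi)=|\phi|-\frac{\phi^2}{6H}\quad\text{for }|\phi|\le3H,\qquad G(\phi)=\frac H2\quad\text{otherwise}.$$

Assume (19), and let $\phi$ be in the trap. Both kinds of guide moves decrease $G$, apart from the excluded firings, which contribute $O(He^{-\lambda^2/K})$ to its mean change. There are three cases.

- If $K_1\alpha<|\phi|\le2H$, ordinary moves do not cross zero. Their mean points inward up to $O(\alpha^3)$, and their second moment is at least $\alpha^2/K$. They decrease $G$ by at least $\alpha^2/(KH)$ on average.
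- If $||\phi|-B|\le H$, ordinary moves leave $G$ unchanged. By (20), guides decrease it by at least $B^2H/K\ge\alpha^2/(KH)$ on average.
- If $|\phi|\le K_1\alpha$, ordinary moves increase $G$ by at most $K_1\alpha$.

In all cases

$$E_t\Delta G\le-\frac{\alpha^2}{KH}+K\alpha\,1\{|\phi|\le K_1\alpha\}.\tag{21}$$

Let $\tau$ be the first time after $\tau_0$ at which an outlier has just fired, (19) fails, the trap has been left, or the stage has ended. When $|\phi|\le K_1\alpha$, outliers satisfy $|x^Tw|\le K$, so one fires with conditional probability at least $\mu/K$. At most one fires between $\tau_0$ and $\tau$. The expected number of such steps in this period is therefore at most $K/\mu$.

Since $0\le G\le2H$, summing (21) gives

$$E(\tau-\tau_0)\le K\Big(\frac{H^2}{\alpha^2}+\frac H{\alpha\mu}\Big)\le K\lambda^6\alpha^{-q(p)}=o(T).$$

Thus $\tau<T$ with probability tending to one. Failure of (19) and escape from the trap have already been excluded. Either the stage was stopped or an outlier fired, as required.

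## 9 Neither exponent can be increased

Starting from $\nu_0$, apply Section 8 repeatedly. This produces laws $\nu_k=\nu_{k-1}'$, coefficients $\alpha_k$ and stage lengths $T_k$. Put $\alpha_0=\varepsilon_0$. By (18), $\alpha_k\le\alpha_{k-1}/2$ can be chosen so small that $\alpha_kT_k>1$, that stage $k$ fails with probability at most $\eta2^{-k-1}$, and that

$$\|\nu_k-\nu_{k-1}\|_p\le2^{-k-1}\min\Big\{\varepsilon_1,\ \frac{\eta}{1+T_1+\dots+T_{k-1}}\Big\}.$$

The laws converge to an admissible density $\nu_\infty$, which has a finite moment of order $p$.

Use the coefficient $\alpha_k$ for $T_k$ steps, for $k=1,2,\dots$ in turn. This sequence is nonincreasing and has an infinite sum, and $\sum_kT_k\alpha_k^q<\infty$ for every $q>q(p)$.

An independent data stream from $\nu_\infty$ can be coupled with one that uses $\nu_k$ during stage $k$. The two streams differ with probability at most

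$$\sum_kT_k\sum_{j>k}\|\nu_j-\nu_{j-1}\|_p\le\eta/2.$$

Start anywhere in $U_0$. With probability at least $1-\eta$ the streams agree and no stage fails. A window meets at most two stages, so by Section 7 the iterates never leave $U$. Every stage then contains a move of length at least $\delta'$, and (3) fails.

Since $\theta^*_{\nu_k}\to\theta^*_{\nu_\infty}$, the lower limit of the cost $C_{\nu_\infty}$ along the iterates is its minimum. However, one endpoint of each of those moves lies in $U$ at distance at least $\delta'/2$ from $\theta^*_{\nu_\infty}$. On that compact set, both the excess cost and the norm of the gradient are bounded away from zero. The cost has no limit and the gradient does not tend to zero. This proves (B).

For the negative half of (C), use a simpler stage. Add only the outliers, with weight $\mu$, and take $\lceil\lambda/\mu\rceil$ steps with coefficient $\alpha$. Precede each of them by a run of steps with a much smaller coefficient $\alpha'$. The coefficients in a run sum to at least $2$, and to enough that the gradient flow of $C_{\nu'}$ carries all of $U$ to within $\alpha/2$ of its minimum.

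Keep $\alpha$ fixed and let $\alpha'\to0$. The data have bounded support, so Doob's and Gronwall's inequalities show that all the runs follow this flow with probability tending to one. At each step with coefficient $\alpha$ one then has $|\phi|\le\alpha$, and an outlier fires with conditional probability at least $\mu/K$. A window contains at most one such step.

The stage is therefore successful with probability arbitrarily close to one, if first $\alpha$ and then $\alpha'$ is small. Choose $\alpha'$ also so small that the $p$th powers of the small coefficients in stage $k$ sum to at most $2^{-k}$. Joining the stages as above gives $\sum_t\alpha^q(t)<\infty$ for every $q>p$, and completes the proof of (C).

Note finally that at the optimum of the example in (B) all outliers satisfy $|x^Tw|\le2$. The update $h$ therefore has no moment of order greater than $p$ there. For $(\sqrt{17}-1)/2\le p<2$ its variance is infinite, and yet (A) gives (2) for every nonincreasing square-summable sequence of coefficients.

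## References

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, pages 1–68. Springer, Berlin.

Chatterjee, S. (2007). Estimation in spin glasses: a first step. *Annals of Statistics*, 35:1931–1946.

Dereich, S. and Kassing, S. (2021). Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. arXiv:2102.09385.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902.

Fournier, N. and Printems, J. (2010). Absolute continuity for some one-dimensional processes. *Bernoulli*, 16:343–360.

Freedman, D. A. (1975). On tail probabilities for martingales. *Annals of Probability*, 3:100–118.

Hartman, P. (1959). On functions representable as a difference of convex functions. *Pacific Journal of Mathematics*, 9:707–713.

Kaski, S. (2000). Convergence of a stochastic semisupervised clustering algorithm. Technical Report A62, Helsinki University of Technology, Espoo.

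Krasulina, T. P. (1969). On stochastic approximation processes with infinite variance. *Theory of Probability and Its Applications*, 14:522–526.

Kushner, H. J. and Clark, D. S. (1978). *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

Pavlica, D. and Zajíček, L. (2006). Morse–Sard theorem for d.c. functions and mappings on $\mathbb R^2$. *Indiana University Mathematics Journal*, 55:1195–1207.

Sinkkonen, J. and Kaski, S. (2002). Clustering based on conditional distributions in an auxiliary space. *Neural Computation*, 14:217–239.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303.
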